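# A square-root limit on learning through synaptic stabilization and homeostatic rewiring at fixed coding level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the structural plasticity model of Tiddia, Sergi and Golosio, some synapses are stabilized irreversibly and all the others are periodically replaced. We determine how far better training can raise its memory capacity. We consider a neuron with $C$ incoming connections, independent random patterns at fixed coding levels, and stabilization that depends on the presynaptic rate through finitely many fixed bands. Training may rehearse the patterns without limit and may set the stabilization probabilities with full knowledge of the network. We prove that, with a constant or Poisson in-degree and polynomially many rewirings, no readout can recall more than $O(\sqrt C\,\ln^6 C)$ associations. Order $\sqrt C$ is attained. The limit disappears if the in-degree may grow, if stabilization is reversible, or if pruning can be targeted. In each of these cases a threshold neuron recalls order $C$ associations, at any fixed error tolerance, after $O(C\ln C)$ rewirings. The results are asymptotic and do not constrain very sparse codes.

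## I. Introduction

Synapses in the adult brain are continually formed and eliminated. Activity stabilizes some of the new contacts, the others are replaced, and homeostatic mechanisms keep their number within bounds (see Fauth et al., 2026, for a review). In theory this turnover is a powerful resource. With very sparse patterns and ideally placed connections, the information per synapse grows logarithmically with the network size (Knoblauch et al., 2010). Rehearsal combined with random turnover can approach such a placement (Knoblauch et al., 2014).

Tiddia, Sergi and Golosio (2023) studied a minimal model of this process. A connection is potentiated and made permanent when both of its neurons fire above a threshold. At regular intervals all the other connections are pruned, and random new ones restore the in-degree. In their simulations, rewiring adds about 20% to the capacity. They suggest making stabilization probabilistic, and they expect that rewiring may matter differently when the number of connections can change. This raises the question of what the best possible training of such synapses can achieve.

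Square-root laws are known for synapses with fixed wiring. Amit and Fusi (1994) obtained one for stochastic two-state synapses, and Lahiri and Ganguli (2013) bounded the memory curve of every finite-state synapse. These results concern a single pass through the patterns, transition probabilities prescribed in advance, and a linear measure of the memory trace. Kinzel and Urbanczik (1998) found an obstruction to on-line learning of a teacher with discrete weights. Feedback and rehearsal change the problem: Senn and Fusi (2005) proved convergence of an error-driven rule for two-state synapses, and Baldassi et al. (2007) reached linear capacity numerically by adding hidden states. We know of no sublinear bound that allows feedback, rehearsal and rewiring together.

In this work we prove such a bound, and it holds for every readout. At fixed coding levels and with polynomially many rewirings, the optimal capacity of the model is $C^{1/2+o(1)}$. We also show that three features are jointly responsible: the constant in-degree, the irreversibility of stabilization, and indiscriminate pruning. Relaxing any one of them gives linear capacity.

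The bound rests on the fact that the final connectivity does not record the order in which connections were stabilized. Loss of order is studied in information theory as the noisy permutation channel (Makur, 2020; Tang and Polyanskiy, 2023), and Chen and Sakai (2026) study feedback for a related channel. Here we need an estimate that allows feedback, does not depend on the size of the output alphabet, and is logarithmic in the number of inputs. Its proof combines a supermartingale with Maurey's random sampling of convex combinations (Pisier, 1981). To treat rewiring we also use a discrete form of Markovian projection (Gyöngy, 1986).

## II. Model description

We follow one neuron of the target population. It receives at most $C$ connections from $N\ge C$ presynaptic neurons. The presynaptic neuron of a connection is its *address*, and several connections may share an address.

There are $T$ training patterns. The rates $\nu_t(a)$ of neuron $a$ in pattern $t$ are independent with a common distribution $\rho$, and $X$ denotes all of them. The rate axis is divided into two or more *bands*, each of probability at least $\alpha$. A *class* is the set of presynaptic neurons whose rate in a given pattern lies in a given band.

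The original model has two bands, high and low. The high band has probability $\alpha_1$, so $\alpha=\min(\alpha_1,1-\alpha_1)$. We write $H_t$ for the high class of pattern $t$.

The contextual stimulus makes the neuron coding ($y_t=1$) or background ($y_t=0$) for pattern $t$. The labels are independent of each other and of $X$, with $P(y_t=1)=\alpha_2$.

A connection is either *free*, with weight $W_b>0$, or *stabilized*, with weight $W_s>W_b$. Let $k$ be the number of stabilized connections, initially zero. A *protocol* issues a finite sequence of commands of two kinds.

1. **Stabilization.** The protocol selects a class. It either stabilizes each free connection of the class independently with a probability of its choice, or stabilizes one of them chosen uniformly at random. Stabilization is permanent.
2. **Rewiring.** All free connections are pruned. A new in-degree is selected between $\max(k,C-\Delta)$ and $C$. Free connections with independent uniform addresses are then created to reach it.

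The *slack* $\Delta$ measures how strictly homeostasis is enforced, and $\Delta=0$ is the fixed in-degree rule. There are at most $K$ rewirings, counting the initial wiring as the first. The period that follows a rewiring is a *round*, and the connections it creates are the *pool* of that round.

The result of training is the *connectivity* $J$, which gives the number of free and of stabilized connections from each presynaptic neuron.

### A. Justification of the model choices

A protocol may be randomized, may use unlimited memory and computation, and knows $X$, $y$ and the whole past of the network, including the current addresses. The number of stabilization commands is unlimited. The model therefore includes the original rule, stabilization probabilities that depend on the bands or on any postsynaptic variable, error-driven learning, and every rehearsal schedule.

The essential restriction is that connections have no hidden variables and cannot be addressed individually. During a presentation, two free connections in the same band are treated alike. The protocol's memory is not available at recall.

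We measure recall by the false negative and false positive rates, FNR and FPR, averaged over the patterns and over all randomness. Guessing gives $\mathrm{FNR}+\mathrm{FPR}=1$. The overall fraction of correct responses is less informative, since for small $\alpha_2$ a silent neuron is almost always correct.

## III. Theoretical derivations

Throughout, $C,T\ge2$ and $\ell=\ln(CTK)$. In this section and in Appendix A, all implied constants are absolute.

**Theorem 1.** *For every protocol of Section II, the mutual information between the labels and the final connectivity satisfies*

$$
I(y;J\mid X)=O\!\left(\alpha^{-3}\sqrt C\,\ell^{6}+\Delta\,\ell\right). \tag{1}
$$

We first reduce training to a number of elementary draws that is nearly linear in $C$. We then bound the information in an unordered sample. Finally we show that, once order is forgotten, the stabilized addresses behave almost like fresh samples, even though the protocol inspects every pool.

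We write $\mathrm{KL}$ for relative entropy and $D_2(P\|Q)=\ln\sum_z P(z)^2/Q(z)$, so that $\mathrm{KL}\le D_2$. Besides the chain rule, joint convexity and data processing, we use the following standard facts (Polyanskiy and Wu, 2025).

- The Donsker–Varadhan inequality:
$$E_Pf\le \mathrm{KL}(P\|Q)+\ln E_Qe^{f}. \tag{2}$$
- If $Q$ is a product measure, the divergences of the marginals add up to at most $\mathrm{KL}(P\|Q)$.
- $I(y;J\mid X)$ is at most the mean divergence of the law of $J$ given $(X,y)$ from any law that depends only on $X$.

We also note that altering $J$ on an event of probability $O(1/T)$ changes the information by $O(1)$. Revealing whether the event occurred costs $\ln2$, and on the event at most $T\ln 2$ can be learned.

### A. Reduction to elementary draws

Place the pool of the current round in the first of $C$ positions. A *draw* with class $c$ picks one of the $C$ positions uniformly. If that position holds a free connection with address in $c$, the connection is stabilized.

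Stabilization with probability $q<1$ is equivalent to a Poisson number of draws with mean $-C\ln(1-q)$. The other stabilization commands amount to drawing until the class is exhausted or until the first success. Draws whose class has no free connection can be omitted. We may therefore assume that the protocol consists of rewirings and of draws whose class contains a free connection.

Stop the protocol as soon as $k\ge C-2\Delta$, or at its end if this never happens, and call the connectivity at that time $J^*$. The final connectivity consists of the stabilized connections of $J^*$ and at most $2\Delta$ others.

The pools created after the stop can be read from $K$ lists of $C$ uniform addresses, independent of $(X,y,J^*)$. Given $J^*$ and these lists, $J$ takes at most $(2(K+1)C+1)^{2\Delta}$ values. Hence

$$
I(y;J\mid X)\le I(y;J^*\mid X)+O(\Delta\ell). \tag{3}
$$

Every protocol is admissible with $\Delta=C$, for which the stop is immediate. The information is therefore always $O(C\ell)$, and in proving (1) we may assume

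$$
\alpha^{-3}\ell^5\le\sqrt C. \tag{4}
$$

In particular, the number of classes is at most $T/\alpha\le TC\le e^{\ell}$.

**Lemma 1.** *Under (4), except with probability $O(1/T)$, the stopped protocol makes at most $n_1=O(\alpha^{-2}C\ell^3)$ draws.*

The proof is in Appendix A.

From now on, the empty set and the whole presynaptic population also count as classes. Truncate the stopped protocol after $n_1$ draws, or pad it to that length with draws on the empty class. Then append at least $2C\ell$ *closing* draws on the whole population, which collect the remaining free connections. Choose their number so that the total is a square:

$$
n=m^2=\Lambda C,\qquad 2\ell\le\Lambda=O(\alpha^{-2}\ell^3). \tag{5}
$$

The first $n_1$ draws carry the tag $W_s$, and the closing draws carry the tag $W_b$. The *outcome* of a successful draw is the pair (address, tag). An unsuccessful draw has no outcome. Let $Z_\tau$ be the vector that counts the outcomes of the first $\tau$ draws.

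The closing draws miss some position with probability at most $Ce^{-2\ell}$. Thus $Z_n=J^*$ except with probability $O(1/T)$, and it remains to bound $I(y;Z_n\mid X)$.

### B. Information in an unordered sample

**Lemma 2.** *Let $\mu$ be a positive measure of total mass $B$ on a finite set, and let $\mathcal D$ be a finite indexed family of $\{0,1\}$-valued functions on that set. Consider a process of $n=m^2$ steps. At step $\tau$, a function $\varphi_\tau$ in the convex hull of $\mathcal D$, with $\sum_a\mu(a)\varphi_\tau(a)\le1$, is chosen on the basis of the past. The outcome is $a$ with probability $\mu(a)\varphi_\tau(a)$, and otherwise there is none. Let $P$ be the law of the final count vector $Z$.*

*For $\omega\in\mathcal D^m$, let $Q_\omega$ be the law of independent Poisson counts with means $m\mu(a)\bigl(1+\sum_l\omega_l(a)\bigr)$. Let $Q$ be the uniform mixture of the $Q_\omega$. Then*

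$$
D_2(P\|Q)\le 2m\ln|\mathcal D|+mB\,(3+2\ln m). \tag{6}
$$

The law $Q$ does not depend on how the $\varphi_\tau$ are chosen.

*Proof.* Divide the steps into $m$ blocks of length $m$, and let $\bar\varphi_l$ be the average of $\varphi_\tau$ over block $l$. Put $\lambda=m\mu$. Fix a target count vector $z$ and a sequence $\omega$. For $0\le l\le m$ define

$$
h_l=1+\sum_{i>l}\omega_i,\qquad V_l(r)=\prod_a\frac{\bigl(\lambda(a)h_l(a)\bigr)^{r(a)}}{r(a)!},
$$

with $V_l(r)=0$ if $r$ has a negative entry. During block $l$ we follow $V_l(r)$, where $r$ is $z$ minus the current counts. Let $r_l$ be the value of $r$ at the start of that block. We omit the argument $a$ inside sums.

When $r\ge0$, an outcome $a$ multiplies $V_l(r)$ by $r(a)/(\lambda(a)h_l(a))$. Since $r\le r_l$ during the block, one step multiplies $V_l(r)$ in conditional expectation by

$$
1+\frac1m\sum_a\varphi_\tau\Bigl(\frac r{h_l}-\lambda\Bigr)\le\exp\Bigl[\frac1m\sum_a\varphi_\tau\Bigl(\frac{r_l}{h_l}-\lambda\Bigr)\Bigr].
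$$

At the start of block $l$, and at time zero, we have respectively

$$
V_l(r_l)=V_{l-1}(r_l)\,e^{-\sum_ar_l\ln(1+\omega_l/h_l)},\qquad V_0(z)=Q_\omega(z)\,e^{mB+\sum_{l,a}\lambda\omega_l}.
$$

Dividing by all these exponential factors gives a nonnegative supermartingale that starts at $Q_\omega(z)$. As $V_m(0)=1$, it follows that

$$
E\bigl[\mathbf 1\{Z=z\}\,e^{-\Phi_\omega}\bigr]\le Q_\omega(z), \tag{7}
$$

where

$$
\Phi_\omega=mB+\sum_{l,a}\Bigl\{r_l\Bigl[\frac{\bar\varphi_l}{h_l}-\ln\Bigl(1+\frac{\omega_l}{h_l}\Bigr)\Bigr]+\lambda(\omega_l-\bar\varphi_l)\Bigr\}.
$$

On the event $Z=z$, the vector $r_l$ counts the outcomes in blocks $l,\dots,m$. We now take this as its definition, so that $\Phi_\omega$ no longer depends on $z$.

Next we show that each trajectory has some $\omega$ with small $\Phi_\omega$. Fix the trajectory and choose the $\omega_l\in\mathcal D$ independently at random with means $\bar\varphi_l$. Denote this average by $E'$. Because $h_l$ is independent of $\omega_l$, we may replace $\bar\varphi_l$ by $\omega_l$ inside $E'$. Using $\ln(1+1/h)\ge1/(h+1)$, we obtain

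$$
E'\Phi_\omega\le mB+E'\sum_{l,a}r_l\Bigl(\frac1{h_l}-\frac1{h_{l-1}}\Bigr)\le mB+E'Y_\omega .
$$

Here $Y_\omega$ is the sum of $1/h_i(a)$ over all outcomes, where $a$ is the outcome and $i$ its block. The last inequality holds by telescoping, since that outcome is counted in $r_1,\dots,r_i$.

Define

$$
U_\omega=Y_\omega-2\sum_{l,a}\lambda\bar\varphi_l/h_l .
$$

For each $a$ we have $E'\sum_l\bar\varphi_l/h_l=E'\sum_l\omega_l/h_l\le1+\frac12+\dots+\frac1m$. Therefore, on every trajectory,

$$
\min_\omega\Phi_\omega\le\Gamma:=mB(3+2\ln m)+\max_\omega U_\omega .
$$

For fixed $\omega$, the inequality $e^x-1\le2x$ on $[0,1]$, applied at each step, gives $Ee^{U_\omega}\le1$. Summing this bound and (7) over $\omega$ yields

$$
Ee^{\Gamma}\le|\mathcal D|^me^{mB(3+2\ln m)},\qquad E\bigl[\mathbf 1\{Z=z\}e^{-\Gamma}\bigr]\le|\mathcal D|^mQ(z).
$$

By the Cauchy–Schwarz inequality, $P(z)^2\le|\mathcal D|^mQ(z)\,E[\mathbf 1\{Z=z\}e^{\Gamma}]$. Dividing by $Q(z)$ and summing over $z$ proves (6). ∎

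### C. Connection rewiring

Lemma 2 does not apply directly to $Z_n$. The protocol can inspect a pool, wait for a favourable one, and deplete it selectively. In this subsection we fix $X$ and $y$, and we study draw $\tau+1$ for a fixed $\tau<n$.

**The pool is close to a mixture of product laws.** Let $\mathcal H_i$ be the history up to the start of round $i$, including the size of its pool but not the addresses $\mathbf a=(a_j)$. A round that never occurs is given an empty pool.

For each tag, count the draws of round $i$, among the first $\tau$ draws overall, that pick position $j$ and whose class contains $a_j$. Let $\sigma_j$ be this pair of counts. Connection $j$ has not been selected by these draws exactly when $\sigma_j=(0,0)$.

Given $\mathcal H_i$ and $\mathbf a$, Lemma 2 applies to $\sigma$, after padding with empty draws. The sites are the pairs (position, tag), with $\mu=1/C$ and $B\le2$. The family $\mathcal D$ is indexed by the pairs (class, tag). The bound (6) is then some $\gamma=O(m\ell)$. Under $Q_\omega$ the $\sigma_j$ are independent, and $\sigma_j=(0,0)$ with probability $g_\omega(a_j)$, where

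$$
g_\omega(a)=\exp\Bigl[-\frac mC\Bigl(2+\sum_{l=1}^m\mathbf 1\{a\in\text{class of }\omega_l\}\Bigr)\Bigr]. \tag{8}
$$

Now let $i$ be the random round in which draw $\tau+1$ occurs, and let $c$ be the class of that draw. Let $P$ be the law of $(i,\mathcal H_i,\mathbf a,\sigma,c)$. We compare it with a reference law $R$, under which:

- $i$, $c$ and $\omega$ are independent and uniform;
- $\mathcal H_i$ has its true unconditional law;
- the addresses are independent and uniform;
- $\sigma$ has law $Q_\omega$.

For each value of $i$, the $P$-probability of $(i,\mathcal H_i,\mathbf a,\sigma)$ is at most the probability that round $i$ produces $(\mathcal H_i,\mathbf a,\sigma)$. Hence $\sum P^2/R\le K^2|\mathcal D|e^{\gamma}$, and

$$
\mathrm{KL}(P\|R)\le\kappa:=\gamma+2\ln K+\ln|\mathcal D|=O(m\ell). \tag{9}
$$

Extend $P$ by sampling $\omega$ from its conditional law under $R$ given the other variables. This leaves (9) unchanged.

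**The next outcome is nearly a fresh sample.** Let $\mathcal F$ consist of $i$, $\mathcal H_i$, $\sigma$, $c$, $\omega$ and the addresses of the pool members already selected. It determines $Z_\tau$ and the number $F$ of free connections. Under $R$, given $\mathcal F$, the free addresses are independent with law proportional to $g_\omega$.

Let $P_{\mathcal F}$ and $R_{\mathcal F}$ be the resulting conditional laws of the next outcome, including the possibility of none. The draw picks each position with probability $1/C$. By convexity and data processing, $\mathrm{KL}(P_{\mathcal F}\|R_{\mathcal F})$ is at most $1/C$ times the sum of the conditional divergences of the individual free addresses. The reference law is a product, so the chain rule and (9) give

$$
E\,\mathrm{KL}(P_{\mathcal F}\|R_{\mathcal F})\le\kappa/C. \tag{10}
$$

Writing $\bar g_\omega$ for the average of $g_\omega$ over the $N$ addresses, $R_{\mathcal F}$ gives address $a$ the probability

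$$
\frac{\theta}{N}\,g_\omega(a)\,\mathbf 1\{a\in c\},\qquad\theta=\frac F{C\bar g_\omega}. \tag{11}
$$

**Approximation by a small family.** First replace $\theta$ by $\min(\theta,e^2)$, moving the lost mass to "no outcome". An outcome occurs with conditional probability at most $F/C$, so this adds at most $C^{-1}E[F\ln^+(\theta/e^2)]$ to (10).

Under $R$, given $\mathcal H_i$ and $\omega$, the variable $F$ is binomial with at most $C$ trials and success probability $\bar g_\omega$. It equals $x\ge1$ with probability at most $(eC\bar g_\omega/x)^x$. Consequently

$$
E_R\exp\bigl[F\ln^+(\theta/e^2)\bigr]\le1+\sum_{x\ge1}e^{-x}\le2 .
$$

By (2), the added cost is at most $(\kappa+1)/C$.

Next, retain each class of $\omega$ independently with probability $1-e^{-m/C}$. By (8), $g_\omega(a)$ equals $e^{-2m/C}$ times the probability that $a$ avoids all retained classes. The mean number retained is at most $m^2/C=\Lambda$. It therefore exceeds $L=\lceil e^2\Lambda\rceil$ with probability at most $(e\Lambda/L)^L\le e^{-L}$. Whenever this happens, retain no class instead.

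This change can only increase the probabilities of the addresses, and it adds total mass at most $e^{2-L}$. After normalization we obtain a law $q_{\mathcal F}$ with

$$
E\,\mathrm{KL}(P_{\mathcal F}\|q_{\mathcal F})\le\frac{2\kappa+1}C+e^{2-L}. \tag{12}
$$

On the pairs (address, tag), $q_{\mathcal F}$ has the form $\mu'\varphi$. Here $\mu'=e^2/N$, and $\varphi$ lies in the convex hull of a family $\mathcal D'$. Each member of $\mathcal D'$ is the indicator of one tag together with one class from which at most $L$ classes have been removed. This family contains the zero function and depends only on $X$. It satisfies $\ln|\mathcal D'|=O(\Lambda\ell)$.

**Forgetting the history.** Put $q_\tau(\cdot\mid Z_\tau)=E[q_{\mathcal F}\mid Z_\tau]$, which again has the form $\mu'\varphi$. By joint convexity, the bound (12) also holds for the true law of the next outcome given $Z_\tau$, compared with $q_\tau(\cdot\mid Z_\tau)$.

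Consider two Markov chains on count vectors. The first uses the true law of the next outcome given $Z_\tau$. By induction on $\tau$, its final state has the law $P_n$ of $Z_n$. The second uses $q_\tau$, and produces no outcome at states where $q_\tau$ is undefined. Call its final law $\tilde P_n$.

By (5), $ne^{-L}\le1$. The chain rule and data processing then give

$$
\mathrm{KL}(P_n\|\tilde P_n)\le\Lambda(2\kappa+1)+e^2=O(\Lambda m\ell).
$$

Lemma 2 applies to the second chain, with $\mu'$, $\mathcal D'$ and $B=2e^2$. It provides a law $Q_X$, depending on $X$ but not on $y$, with $D_2(\tilde P_n\|Q_X)=O(\Lambda m\ell)$. Applying (2) to $\ln(\tilde P_n/Q_X)$, we obtain

$$
\mathrm{KL}(P_n\|Q_X)\le2\,\mathrm{KL}(P_n\|\tilde P_n)+D_2(\tilde P_n\|Q_X)=O(\Lambda m\ell).
$$

This bounds $I(y;Z_n\mid X)$. By (5), $\Lambda m\ell=\Lambda^{3/2}\sqrt C\,\ell=O(\alpha^{-3}\sqrt C\,\ell^6)$. Together with (3), this proves Theorem 1. ∎

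### D. Poisson distribution of the in-degree

The simulations of Tiddia et al. redraw the in-degree at each rewiring from a Poisson distribution with mean $\bar C$. Put $\bar\ell=\ln(\bar CTK)$. By Bernstein's inequality, all $K$ values lie within $O\bigl(\sqrt{\bar C\bar\ell}+\bar\ell\bigr)$ of $\bar C$, except with probability $O(1/T)$.

Clipping the values to this window changes the information by $O(1)$. Take $C$ to be the upper end of the window, still assuming $N\ge C$, and take $\Delta$ to be its width. The second term of (1) is then absorbed by the first. The Poisson rule thus obeys the same bound as the fixed in-degree rule.

## IV. Results

### A. Memory capacity

A *readout* is any procedure that estimates each $y_t$ from $J$, $X$, $t$ and independent randomness. This includes thresholding the input evoked by a noisy test pattern. It also includes nonlinear decoders that know all the training patterns.

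**Corollary 1.** *If a protocol of Section II and a readout achieve $\mathrm{FNR}+\mathrm{FPR}\le1-\delta$ with $\delta>0$, then*

$$
\alpha_2(1-\alpha_2)\,\delta^2\,T=O\!\left(\alpha^{-3}\sqrt C\,\ell^6+\Delta\ell\right). \tag{13}
$$

*Proof.* Let $\hat y_t$ be the estimate, and put $\delta_t=P(\hat y_t=1\mid y_t=1)-P(\hat y_t=1\mid y_t=0)$. Pinsker's inequality gives $I(y_t;\hat y_t)\ge2\alpha_2(1-\alpha_2)\delta_t^2$. The labels are independent of each other and of $X$, so $I(y;J\mid X)\ge\sum_tI(y_t;\hat y_t)$. The mean of the $\delta_t$ is at least $\delta$, and the claim follows from Jensen's inequality and Theorem 1. ∎

For fixed $\alpha$, $\alpha_2$ and $\delta$, a constant or Poisson in-degree, and $K$ polynomial in $C$, this gives $T=O(\sqrt C\ln^6C)$. Reaching $T$ proportional to $C$ with such an in-degree would require at least $\exp(\Omega(C^{1/12}))$ rewirings.

### B. Impact of the constraints on rewiring

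The next theorem shows that the exponent $1/2$ is attained, and that three features of the model are each needed for the limit.

**Theorem 2.** *Fix a rate distribution of finite variance, high and low bands with $0<\alpha_1<1$, a coding probability $0<\alpha_2<1$, and $\varepsilon>0$. Let test patterns carry independent additive noise of zero mean and fixed finite variance. There is $c>0$ such that, for all large $C$ and all $N\ge C$, a fixed threshold on the summed input achieves $\mathrm{FNR}+\mathrm{FPR}\le\varepsilon$ after $O(C\ln C)$ rewirings in each of the following cases.*

| | Admissible protocols | Patterns $T$ |
|---|---|---|
| (a) | Those of Section II with $\Delta=0$ | $\lfloor c\sqrt C\rfloor$ |
| (b) | Those of Section II with $\Delta=C$, so that the in-degree may grow | $\lfloor cC\rfloor$ |
| (c) | As in (a), but a uniformly chosen stabilized connection may be made free | $\lfloor cC\rfloor$ |
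| (d) | As in (a), but a rewiring may replace only the free connections of one class, or a random one of them | $\lfloor cC\rfloor$ |

*Proof.* We describe the protocols here and bound their errors in Appendix B. All of them end with $C$ stabilized connections.

(a) Assign the $C$ stabilizations to the coding patterns in turn. For one assigned to pattern $t$, rewire, repeating if necessary until $H_t$ contains a free connection, and stabilize a random such connection. Given $X$ and $y$, the addresses are independent, and each is uniform on its $H_t$. This is a version of the slow stochastic learning of Amit and Fusi (1994).

For the other cases, let $\bar\nu$ be the mean rate and define

$$
z(a)=\sum_{t\ge2:\;y_t=1}\bigl(\nu_t(a)-\bar\nu\bigr),\qquad G=\{a:z(a)>0\}.
$$

Selecting addresses in $G$ is a clipped Hebbian rule (Sompolinsky, 1986), and the use of scored trial synapses follows Poirazi and Mel (2001). Here the synapses hold no score, so the protocol must isolate one of them.

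(b) The neuron keeps a single free connection.

```
Algorithm 1: growth with one trial connection
while fewer than C connections are stabilized:
    rewire, leaving exactly one free connection, with address a
    present the coding patterns t ≥ 2 and add up the neuron's input
    subtract the share of the stabilized connections and recover z(a)
    if z(a) > 0: stabilize the free connection
```

The share to be subtracted is a running total. This protocol therefore needs only the summed input and a constant number of registers for the whole neuron. The final addresses are independent and uniform on $G$.

(c) Stabilize all connections. Then repeat the following $\lceil2C\ln C\rceil$ times: make a random connection free, rewire until its address lies in $G$, and stabilize it. With probability at least $1-1/C$, every original connection is replaced. The addresses are then independent and uniform on $G$.

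(d) Pattern 1 serves to isolate a connection. Replace the free connections of $H_1$ repeatedly until none is left, which takes $O(\ln C)$ operations with probability tending to one.

From then on, whenever $H_1$ has no free connection, replace one random free connection of the low class of pattern 1. Whenever $H_1$ has a free connection, it is the only one. Stabilize it if its address lies in $G$, and replace it otherwise. The final addresses are independent and uniform on $G\cap H_1$.

With probability tending to one, the sets sampled in each case have density bounded below (Appendix B). The number of rewirings is then $O(C\ln C)$ with probability tending to one. Imposing a cap of this order changes the error rates by $o(1)$. ∎

## V. Discussion

At fixed coding levels, irreversible stabilization with homeostatic rewiring has optimal capacity $C^{1/2+o(1)}$ when the number of rewirings is polynomial. The simple protocol of Theorem 2(a) already attains this exponent. Error feedback, unlimited rehearsal and optimal decoding together add at most a power of $\ln C$.

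The obstacle is the assignment of credit. Homeostasis keeps many free connections present at once, and a command cannot single out the useful ones, even when the protocol knows which they are. Each modification in Theorem 2(b)–(d) provides a way to isolate one connection.

This also makes precise the expectation of Tiddia et al. about a varying number of connections. A neuron that grows to $C$ connections one at a time recalls nearly the square of what is possible for a neuron that always has $C$. By (13), a capacity well above the square-root limit requires a slack of order at least $T/\ell$.

The bound has limitations. It is asymptotic, and it gives no numerical constraint at the parameters simulated by Tiddia et al., where $\alpha_1C=5$. That regime is close to the very sparse coding of Willshaw et al. (1969), in which a class contains only a few connections and isolation is automatic. We do not claim that the powers of $\alpha$ and $\ell$ in (1) are optimal. Synapses with hidden states, or with unlimited resolution of the presynaptic rate, fall outside the model. Finally, the protocols of Theorem 2 show what is possible and are not proposed as biological mechanisms.

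## Appendix A: Estimation of the number of draws

We prove Lemma 1. Sample in advance $K$ lists of $C$ independent uniform addresses, and take each pool to be an initial segment of its list. Put $u=\lceil64\ell/\alpha\rceil$. Each of the following properties fails with probability $O(1/T)$.

1. *No address occurs more than $u$ times in a list.* Since $N\ge C$, the failure probability is at most $KN\binom Cu N^{-u}\le KC/u!$.

2. *No list contains $u$ distinct addresses that all avoid the same $u$ classes.* One address avoids $u$ given classes with probability at most $e^{-\alpha u}$, independently of other addresses. The failure probability is at most $KC^u(TC)^ue^{-\alpha u^2}$.

3. *Every initial segment of length $f\ge u$ contains at least $\alpha f/4$ members of every class.* By (4), $\alpha N\ge32\ell$. Chernoff's bound shows that all classes have density at least $\alpha/2$, except with probability $TCe^{-\alpha N/8}$. Given this, each of at most $e^{2\ell}$ pairs (segment, class) fails with probability at most $e^{-\alpha f/16}\le e^{-4\ell}$.

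4. *No class is used for more than $\lceil4C\ell\rceil$ draws in one round.* That many draws miss a given position with probability at most $e^{-4\ell}$, and there are at most $e^{2\ell}$ triples (round, class, position). Once all positions have been picked, the class has no free connection.

Write $p=C-k$. Before the stop we have $p>2\Delta$, so the number of free connections satisfies $F\ge p-\Delta\ge p/2$. Put $\beta=1/(16u^2)$. Call a draw *efficient* if its class contains at least $\beta p$ free connections.

**Efficient draws.** Such a draw multiplies $p$, in conditional expectation, by at most $1-\beta/C$, and no command increases $p$. The probability that $p\ge1$ after $\lceil2C\ell/\beta\rceil$ efficient draws is therefore at most $Ce^{-2\ell}$. Outside this event there are $O(\alpha^{-2}C\ell^3)$ efficient draws.

**Inefficient draws.** The class of every draw contains a free connection, so an inefficient draw requires $p>16u^2$.

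Consider a round that contains such a draw and starts with $p=p_0$. By property 3, the class initially has at least $\alpha p_0/8$ free connections. At the inefficient draw it has fewer than $\beta p_0\le\alpha p_0/16$. The round thus reduces $p$ by a fraction at least $\alpha/16$, so there are $O(\ell/\alpha)$ such rounds. Cut these rounds into *stages* whenever $\lfloor\log_2p\rfloor$ changes. This gives $O(\ell/\alpha)$ stages in total.

Within a stage, fewer than $u$ classes are used inefficiently. Suppose otherwise, and consider the first inefficient draw of the $u$-th such class. Each of the $u$ classes then has fewer than $2\beta p$ free connections. By properties 1 and 2, fewer than $u^2$ pool members lie outside all of them. Hence

$$
F<2u\beta p+u^2<\frac p8+\frac p{16},
$$

which contradicts $F\ge p/2$.

By property 4, the number of inefficient draws is therefore $O\bigl((\ell/\alpha)\,u\,C\ell\bigr)=O(\alpha^{-2}C\ell^3)$. ∎

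## Appendix B: Estimation of the recall errors

We complete the proof of Theorem 2. Implied constants may depend on the fixed parameters of that theorem, but not on $c$ or $N$. Let $\sigma_\nu^2$ be the variance of the rates and $n_a$ the number of connections with address $a$. The input evoked by test pattern $t$ is

$$
S_t=W_s\sum_an_a\bigl(\nu_t(a)+\eta(a)\bigr),
$$

where $\eta$ is the test noise. If the addresses are sampled independently and uniformly from sets of size at least $\alpha_1N/3$, then

$$
E\sum_an_a^2\le C+\frac{3C^2}{\alpha_1N}=O(C). \tag{B1}
$$

**Case (a).** With probability tending to one, there is a coding pattern and every $H_t$ has at least $\alpha_1N/3$ members. For the analysis, sample from the whole population whenever $H_t$ is smaller. This changes the error rates by $o(1)$.

The addresses not assigned to pattern $t$ are independent of $\nu_t$. Each contributes mean $\bar\nu$ to $S_t/W_s$, and by (B1) their total has variance $O(C)$.

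A coding pattern is assigned at least $d=\lfloor C/T\rfloor$ addresses. Given a set $H_t$ of the above size, each contributes mean $\bar\nu_h>\bar\nu$, where $\bar\nu_h$ is the mean rate in the high band. Their total again has variance $O(C)$.

With the threshold $W_s\bigl(C\bar\nu+d(\bar\nu_h-\bar\nu)/2\bigr)$, Chebyshev's inequality gives

$$
\mathrm{FNR}+\mathrm{FPR}=O(T^2/C)+o(1).
$$

**Cases (b)–(d).** Let $M\le T$ be the number of coding patterns with $t\ge2$. It tends to infinity in probability. Given $y$, the central limit theorem and the bounded second moment of $z/\sqrt M$ imply

$$
P(z>0)\to\tfrac12,\qquad E[z\mid z>0]\sim\sigma_\nu\sqrt{2M/\pi}.
$$

In particular, $|G\cap H_1|\ge\alpha_1N/3$ with probability tending to one.

Condition on $y$, $G$, $H_1$ and the multiplicities $n_a$. The vectors $(\nu_t(a))_{t\ge2}$ for $a\in G$ are independent, and each has its original law conditioned on $z>0$. For large $M$, every coordinate has variance at most $3\sigma_\nu^2$. A background coordinate has mean $\bar\nu$. By symmetry, a coding coordinate has mean

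$$
\bar\nu+\frac{E[z\mid z>0]}M\ge\bar\nu+\frac{\sigma_\nu}{2\sqrt T}.
$$

Take the threshold $W_sC\bigl(\bar\nu+\sigma_\nu/(4\sqrt T)\bigr)$. Pattern 1 contributes at most $2/T$ to the sum of the averaged error rates. For the other patterns, Chebyshev's inequality and (B1) apply, so that

$$
\mathrm{FNR}+\mathrm{FPR}=O(T/C)+o(1).
$$

In all four cases, a sufficiently small $c$ makes the error at most $\varepsilon$ for large $C$. ∎
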